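# Completeness of the NRB Verification Logic: Nondeterminism, Recursion and the Role of Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which first-order extensions of Presburger arithmetic allow the NRB verification logic to prove all true Presburger specifications, relative to the theory of the assertion language. If multiplication is definable, the logic proves every true triple about every non-recursive program, deterministic or not, and one further rule covers recursion. Truth here refers to actual executions rather than to an approximation of them. For non-recursive programs with one variable, Presburger assertions already prove all true Presburger specifications, although they cannot always express weakest preconditions. With two variables, or with one variable and recursion, there is a fixed true triple that is provable only if multiplication is definable.

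## 1 Introduction

NRB is a Hoare logic that was developed for the static analysis of large C programs such as the Linux kernel. Its postconditions distinguish normal termination from exits by **return**, **break**, **goto** or an exception. Breuer and Pickin [4] gave it a model of coloured state transitions, designed to approximate executions from above, and stated that the logic is complete for that model on deterministic programs. They left the nondeterministic case open.

Their argument needs weakest preconditions to be expressible. The assertion language given by their grammar is Presburger arithmetic, in which expressibility is known to fail [7, 2], so the theorem requires a hypothesis on assertions. We identify the exact hypothesis. We also remove determinism, replace the approximate model by actual executions, and treat recursion by one extra rule, giving a system NRB⁺.

Table 1 shows the outcome. Completeness is always relative to the true sentences of the assertion language. Subroutines are assumed to exit only by **return** or an exception, as the call rule presupposes.

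**Table 1.** The necessary and sufficient condition on a first-order expansion of $(\mathbb Z,+,<)$ for its assertions to prove all true Presburger specifications.

| | One program variable | Two or more |
|---|---|---|
| No recursion (NRB) | no condition | multiplication is definable |
| Recursion (NRB⁺) | multiplication is definable | multiplication is definable |

The sufficiency of multiplication is proved by classical methods, those of Floyd [10], Cook [7] and, for recursion, Gorelick [11] (see [1]). Other logics have been shown complete, given expressive assertions, for jumps by de Bruin [5], following Clint and Hoare [6], and by Tan and Appel [17]. The same has been done for nondeterminism with recursion by Nipkow [15], and for abrupt termination by Schirmer [16]. There is also a complete equational calculus for non-local control over uninterpreted actions [18]. Our necessity proof forces an invariant to be one particular set, a device that goes back to Wand [19].

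The main technical work is in the one-variable case. Reachability for one-register machines with polynomial updates is decidable [8]. Finkel and Gupta [9] showed that, for affine updates over the natural numbers, the predecessors of a configuration form a Presburger set. Lefaucheux et al. [12] construct Presburger invariants that separate a point from the orbit of a one-dimensional affine loop.

Those results concern sets of values. A Hoare triple can also relate final values to initial ones through logical variables, and then the weakest precondition need not be Presburger. We prove that a Presburger invariant exists nonetheless. To our knowledge this separation result and the classification in Table 1 are new. Bergstra and Tucker [3] showed that completeness without expressiveness is possible by using nonstandard models; here it occurs over the integers, for a restricted class of programs.

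Section 2 gives the rules and the semantics, and proves soundness. Section 3 proves completeness when multiplication is definable, and also answers the question of [4] for the transition model itself. Section 4 treats one-variable programs. Section 5 shows that multiplication is needed in the other cases.

## 2 Semantic Model

We use the programming language of [4]:

$$
\begin{aligned}
P ::={}& \mathbf{skip}\mid\mathbf{return}\mid\mathbf{break}\mid\mathbf{goto}\ l\mid\mathbf{throw}\ k\mid x=e\mid P;P\mid b\to P\mid (P\shortmid P)\\
&\mid\mathbf{do}\ P\mid P:l\mid\mathbf{label}\ l.P\mid\mathbf{try}\ P\ \mathbf{catch}(k)\ P\mid\mathbf{call}\ h,\\
e ::={}& n\mid x\mid n*e\mid e+e\mid b\,?\,e:e .
\end{aligned}
$$

Variables range over $\mathbb Z$, and $b$ ranges over the language $\mathscr B$ of Presburger arithmetic. The statement $P\shortmid Q$ is a nondeterministic choice, and $\mathbf{do}\ P$ repeats $P$ until it exits abnormally. The statement $P:l$ places the label $l$ just after $P$, and $\mathbf{label}\ l.P$ declares it. Jumps may enter loops, branches and handlers.

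A program comes with finitely many exception kinds $k$ and finitely many subroutines $h$. Each body $[h]$ has the form $Q;\mathbf{return}$, has no free labels, and has every **break** inside a loop. The program is *non-recursive* if its call graph is acyclic. Its *program variables* are those assigned or occurring free in it or its subroutines. All other variables are *logical*.

Fix an expansion of $(\mathbb Z,+,<)$, with first-order language $\mathscr A\supseteq\mathscr B$. An *assertion* is a formula of $\mathscr A$, identified with the set of states satisfying it. An implication used as a side condition is required to be true in this structure.

The *colours* of exits are $\mathbf N,\mathbf R,\mathbf B$, the $\mathbf E_k$, and $\mathbf G_l$ for each label $l$ in scope. By [4, Proposition 1], a modal postcondition is a tuple $q=(q_\iota)$ of assertions, one for each colour. We write $\iota\,r$ for the tuple with $r$ at $\iota$ and $\bot$ elsewhere, and $q[\iota:=r]$ for $q$ with one component replaced. Connectives act componentwise.

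A *judgement* has the form $\Gamma\triangleright\{p\}\,P\,\{q\}$. The context $\Gamma$ gives an assertion $p_l$ for each label in a finite set that includes the free labels of $P$. Labels declared in $P$ are distinct from these and from each other. We require $q_{\mathbf G_l}\to p_l$ in every judgement. This builds in the side conditions that [4] attaches to the goto and consequence rules.

**Table 2.** The NRB rules. The context is unchanged unless shown.

| Rule | Premises | Conclusion |
|---|---|---|
| exits | none | $\{p\}\,S\,\{\iota\,p\}$, where $(S,\iota)$ is $(\mathbf{skip},\mathbf N)$, $(\mathbf{return},\mathbf R)$, $(\mathbf{break},\mathbf B)$, $(\mathbf{goto}\ l,\mathbf G_l)$ or $(\mathbf{throw}\ k,\mathbf E_k)$ |
| let | none | $\{r[e/x]\}\,x=e\,\{\mathbf Nr\}$ |
| seq | $\{p\}P\{q[\mathbf N:=r]\}$, $\{r\}Q\{q\}$ | $\{p\}\,P;Q\,\{q\}$ |
| try | $\{p\}P\{q[\mathbf E_k:=r]\}$, $\{r\}Q\{q\}$ | $\{p\}\,\mathbf{try}\ P\ \mathbf{catch}(k)\ Q\,\{q\}$ |
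| grd | $\{b\land p\}P\{q\}$ | $\{p\}\,b\to P\,\{q\}$ |
| dsj | $\{p\}P\{q\}$, $\{p\}Q\{q\}$ | $\{p\}\,P\shortmid Q\,\{q\}$ |
| do | $\{p\}P\{q[\mathbf N:=p,\ \mathbf B:=q_{\mathbf N}]\}$, $q_{\mathbf B}=\bot$ | $\{p\}\,\mathbf{do}\ P\,\{q\}$ |
| frm | $\{p\}P\{q\}$, $p_l\to q_{\mathbf N}$ | $\{p\}\,P:l\,\{q\}$ |
| lbl | $\Gamma,\mathbf G_lr\triangleright\{p\}P\{q\lor\mathbf G_lr\}$ | $\Gamma\triangleright\{p\}\,\mathbf{label}\ l.P\,\{q\}$ |
| sub | $\emptyset\triangleright\{p\}\,[h]\,\{\mathbf Rr\lor\bigvee_k\mathbf E_kr_k\}$ | $\Gamma\triangleright\{p\}\,\mathbf{call}\ h\,\{\mathbf Nr\lor\bigvee_k\mathbf E_kr_k\}$ |
| csq | $\Gamma\triangleright\{p\}P\{q\}$, $\Gamma'\to\Gamma$, $p'\to p$, $q\to q'$ | $\Gamma'\triangleright\{p'\}P\{q'\}$ |
| or | $\{p_i\}P\{q\}$ for all $i$ | $\{\bigvee p_i\}P\{q\}$ |
| and | $\{p\}P\{q_i\}$ for all $i$ | $\{p\}P\{\bigwedge q_i\}$ |
| ctx | $\Gamma_i\triangleright\{p\}P\{q\}$ for all $i$ | $\bigvee\Gamma_i\triangleright\{p\}P\{q\}$ |

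These are the rules of [4] in tuple notation. We read the term $\mathcal E x$ used there as covering all the colours that a construct passes on, as listed in the soundness theorem of [4]. If it stood for only one colour at a time, even $(\mathbf{return}\shortmid\mathbf{break});\mathbf{skip}$ could not be handled.

In the last three rules the index set is nonempty. It may be infinite, provided the resulting sets are definable, so derivations are well-founded trees. Theorems 2 and 3 do not use these three rules, and the negative results of Section 5 allow them.

We call a judgement shaped like the conclusion of [sub] a *call judgement*. Since [sub] only unfolds a body, recursion needs another rule. Let $\bar x$ list the program variables and let $\bar z$ be a matching list of logical variables. A *contract* consists of assertions $C_{h,\iota}(\bar z,\bar x)$ with no other free variables, one for each subroutine $h$ and each colour $\iota$ among $\mathbf R$ and the $\mathbf E_k$. It *justifies* a call judgement if, for fresh $\bar u$ and all $k$,

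$$
p[\bar u/\bar x]\land C_{h,\mathbf R}(\bar u,\bar x)\to r,\qquad
p[\bar u/\bar x]\land C_{h,\mathbf E_k}(\bar u,\bar x)\to r_k .
$$

The system NRB⁺ additionally permits the following last step in a derivation.

> **[rec]** Fix a contract, and take the call judgements it justifies as axioms in place of [sub]. If $J$ and all the judgements $\emptyset\triangleright\{\bar x=\bar z\}\,[h]\,\{\bigvee_\iota\iota\,C_{h,\iota}\}$ are then derivable, conclude $J$.

Executions are described by a flow graph. Each occurrence $Q$ of a substatement has a node $\mathrm{in}(Q)$ and a node $\mathrm{out}_\iota(Q)$ for each of its colours. Each label has a node $\mathrm{at}_l$. Edges carry relations on states, as set out in Table 3.

**Table 3.** Edges of the flow graph. Unqualified nodes belong to the statement on the left. An edge carries the identity unless another relation is given.

| Statement | Edges |
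|---|---|
| $S$, with $(S,\iota)$ as in Table 2 | $\mathrm{in}\to\mathrm{out}_\iota$ |
| $x=e$ | $\mathrm{in}\to\mathrm{out}_{\mathbf N}$, performing the assignment |
| $P;Q$ | $\mathrm{in}\to\mathrm{in}(P)$, $\ \mathrm{out}_{\mathbf N}(P)\to\mathrm{in}(Q)$ |
| $\mathbf{try}\ P\ \mathbf{catch}(k)\ Q$ | $\mathrm{in}\to\mathrm{in}(P)$, $\ \mathrm{out}_{\mathbf E_k}(P)\to\mathrm{in}(Q)$ |
| $b\to P$ | $\mathrm{in}\to\mathrm{in}(P)$, restricted to states satisfying $b$ |
| $P\shortmid Q$ | $\mathrm{in}\to\mathrm{in}(P)$, $\ \mathrm{in}\to\mathrm{in}(Q)$ |
| $\mathbf{do}\ P$ | $\mathrm{in}\to\mathrm{in}(P)$, $\ \mathrm{out}_{\mathbf N}(P)\to\mathrm{in}(P)$, $\ \mathrm{out}_{\mathbf B}(P)\to\mathrm{out}_{\mathbf N}$ |
| $P:l$ | $\mathrm{in}\to\mathrm{in}(P)$, $\ \mathrm{at}_l\to\mathrm{out}_{\mathbf N}$ |
| $\mathbf{label}\ l.P$ | $\mathrm{in}\to\mathrm{in}(P)$, $\ \mathrm{out}_{\mathbf G_l}(P)\to\mathrm{at}_l$ |
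| $\mathbf{call}\ h$ | $\mathrm{in}\to\mathrm{out}_{\mathbf N}$ carrying $T_{h,\mathbf R}$, $\ \mathrm{in}\to\mathrm{out}_{\mathbf E_k}$ carrying $T_{h,\mathbf E_k}$ |

Any exit of an immediate component that receives no outgoing edge in the table is *passed on*: it has an identity edge to the compound's exit of the same colour.

A *run* is a finite sequence of node–state pairs that follows edges and their relations. The relations $T_{h,\iota}$ form the least family such that $(s,s')\in T_{h,\iota}$ whenever the graph of $[h]$ has a run from $(\mathrm{in},s)$ to $(\mathrm{out}_\iota,s')$.

**Definition 1.** The *entries* of $\Gamma\triangleright\{p\}P\{q\}$ are $\mathrm{in}(P)$, with assertion $p$, and the nodes $\mathrm{at}_l$ for $l$ in $\Gamma$, with assertions $p_l$. Its *exits* are the nodes $\mathrm{out}_\iota(P)$, with assertions $q_\iota$. The judgement is *true* if every run from an entry to an exit that starts in the entry's assertion ends in the exit's assertion.

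An *annotation* of the judgement assigns a set of states $I(v)$ to each node. It must agree with the given assertions at entries and exits, and each edge $v\to w$ must map $I(v)$ into $I(w)$.

No edge enters an entry or leaves an exit. To construct an annotation it is therefore enough to have $\supseteq$ at entries and $\subseteq$ at exits, since those sets can then be reset. In particular, a judgement is true exactly when it has an annotation: take the reachable states in one direction, and use induction on runs in the other.

**Theorem 1 (Soundness).** *Every judgement occurring in an NRB or NRB⁺ derivation is true.*

*Proof.* First let the call edges carry arbitrary relations. Consider a rule for a construct other than **call**, and take annotations of its premises. They overlap only at the nodes $\mathrm{at}_l$ for $l$ in $\Gamma$, where they agree. Extend them by the precondition and postcondition of the conclusion.

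Each new edge in Table 3 then respects the annotation. For [let] and [grd] this follows from the form of the precondition. For the edge $\mathrm{at}_l\to\mathrm{out}_{\mathbf N}$ it is the side condition of [frm]. Every other new edge has the same set at both ends.

For [or] and [ctx] take the union of the annotations, and for [and] their intersection. Rule [csq] shrinks entries and enlarges exits. When the call edges carry $T$, rule [sub] preserves truth by the definition of $T$. This proves the theorem for NRB.

For [rec], let the call edges carry the relations given by the contract. These change $\bar x$ from $\bar a$ to $\bar a'$ when $C_{h,\iota}(\bar a,\bar a')$ holds, and leave other variables alone. The justified axioms are true for these edges, and hence so is everything derived from them. Runs neither read nor write $\bar z$, so the judgements about the bodies say that the contract has the closure property defining $T$. It therefore contains $T$. Shrinking the call edges to $T$ preserves truth. ∎

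## 3 Completeness for nondeterministic programs

We first turn an annotation into a derivation, and then ask when an annotation can be written down. The theorem is stated at the end of the argument.

Suppose that $\Gamma\triangleright\{p\}P\{q\}$ has an annotation $I$ whose sets are all assertions. For a substatement $Q$, let $\Gamma_Q$ assign $I(\mathrm{at}_l)$ to each label in scope. Put $p^Q=I(\mathrm{in}(Q))$ and $q^Q_\iota=I(\mathrm{out}_\iota(Q))$, and consider

$$
J_Q:\qquad\Gamma_Q\triangleright\{p^Q\}\,Q\,\{q^Q\}.
$$

This is a legitimate judgement. A chain of identity edges leads from $\mathrm{out}_{\mathbf G_l}(Q)$ to $\mathrm{at}_l$ if $l$ is declared in $P$, and to $\mathrm{out}_{\mathbf G_l}(P)$ otherwise. Either way, $q^Q_{\mathbf G_l}$ implies $I(\mathrm{at}_l)$.

We derive $J_Q$ by induction on $Q$, allowing true call judgements as hypotheses. The edges that pass exits on justify weakening a component's postcondition to that of the compound in those colours.

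**Case exit statement or assignment.** Use the axiom and [csq]. The required implication is the condition on the single edge.

**Case $Q_1;Q_2$.** Put $r=p^{Q_2}$. Weaken $J_{Q_1}$ to $\{p^Q\}Q_1\{q^Q[\mathbf N:=r]\}$ and $J_{Q_2}$ to $\{r\}Q_2\{q^Q\}$, and apply [seq]. All colours are handled together, so determinism plays no part. The case of **try** is the same with $\mathbf E_k$ for $\mathbf N$.

**Case guard or choice.** For $b\to Q_1$, the guarded edge gives $b\land p^Q\to p^{Q_1}$. For $Q_1\shortmid Q_2$, the assertion $p^Q$ implies both $p^{Q_1}$ and $p^{Q_2}$. Weaken, and apply [grd] or [dsj].

**Case $\mathbf{do}\ Q_1$.** Put $r=p^{Q_1}$. The three edges give $p^Q\to r$, $q^{Q_1}_{\mathbf N}\to r$ and $q^{Q_1}_{\mathbf B}\to q^Q_{\mathbf N}$. Weakening $J_{Q_1}$ and applying [do] gives $\{r\}Q\{q^Q[\mathbf B:=\bot]\}$. Now use [csq].

**Case labelled statement $Q_1:l$.** Weaken $J_{Q_1}$ to $\{p^Q\}Q_1\{q^Q\}$. The edge from $\mathrm{at}_l$ supplies the side condition of [frm].

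**Case label declaration $\mathbf{label}\ l.Q_1$.** Put $r=I(\mathrm{at}_l)$. Weaken $J_{Q_1}$ to $\Gamma_Q,\mathbf G_lr\triangleright\{p^Q\}Q_1\{q^Q\lor\mathbf G_lr\}$, and apply [lbl].

**Case call.** Keep only the $\mathbf N$ and $\mathbf E_k$ components of $q^Q$. The resulting call judgement is true by the conditions on the call edges, and [csq] gives $J_Q$.

Since $J_P$ is the original judgement, we have shown the following.

**Proposition 1.** *A judgement with an annotation by assertions is derivable from true call judgements, one for each call in its statement. At most three steps are needed per substatement, counting the hypotheses as steps.*

A body exits only by **return** or an exception. So if a call judgement is true, the corresponding premise of [sub] is true.

Now suppose that multiplication is definable in $\mathscr A$. For a node $v$, let $R_{v,\iota}(\bar x,\bar x')$ say that some run leads from $v$ with values $\bar x$ to $\mathrm{out}_\iota(P)$ with values $\bar x'$. Guards are decidable, and each member of $T_{h,\iota}$ is witnessed by a finite tree of runs. Hence $R_{v,\iota}$ and $T_{h,\iota}$, as relations on the program variables, are recursively enumerable. They are therefore definable from addition, order and multiplication. Put

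$$
I(v)=\bigwedge_\iota\forall\bar x'.\ R_{v,\iota}(\bar x,\bar x')\to q_\iota[\bar x'/\bar x].
$$

Every edge respects these sets, and they equal $q_\iota$ at the exits. If the judgement is true, they contain the entry assertions. Thus every true judgement has an annotation by assertions.

For a non-recursive program, apply Proposition 1 and discharge its hypotheses by [sub] and induction on the depth of calls. For an arbitrary program, take $T$ itself as the contract. It justifies every true call judgement, and it makes the judgements about bodies in [rec] true. Proposition 1 then supplies all the premises of [rec]. We conclude:

**Theorem 2 (Completeness).** *Suppose that multiplication is definable in $\mathscr A$. Every true judgement about a non-recursive program, deterministic or not, has a finite NRB derivation. Every true judgement about an arbitrary program has an NRB⁺ derivation of at most $3n+1$ steps, where $n$ counts the substatements of the program and its subroutines.*

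The question in [4] was asked about a different semantics, which we now recall. That model gives each statement a set $[\![P]\!]_g$ of transitions $(s,\iota,s')$, where $g_l$ is the set defined by $p_l$.

- An exit statement or assignment has the transitions of its single edge. A guard restricts initial states, and choice is union.
- $P;Q$ has the non-$\mathbf N$ transitions of $P$, and the $\mathbf N$ transitions of $P$ composed with transitions of $Q$. For **try**, read $\mathbf E_k$ for $\mathbf N$.
- A loop composes any number of $\mathbf N$ transitions of its body with one of another colour, and recolours $\mathbf B$ as $\mathbf N$.
- A call has the $\mathbf R$ and $\mathbf E_k$ transitions of its body, with $\mathbf R$ recoloured as $\mathbf N$.
- $P:l$ has the transitions of $P$ and all $(s,\mathbf N,s')$ with $s'\in g_l$.
- $\mathbf{label}\ l.P$ has the non-$\mathbf G_l$ transitions of $[\![P]\!]_{g,\,l\mapsto g^*}$. Here $g^*$ is the least set containing the final states of all the $\mathbf G_l$ transitions of $[\![P]\!]_{g,\,l\mapsto g^*}$.

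A judgement holds in this model if all transitions from $p$ satisfy $q$.

*Example 1.* The triple $\{x=0\}\ \mathbf{label}\ l.((\mathbf{goto}\ l):l)\ \{\mathbf N(x=0)\}$ is true. It fails in the transition model, where $g^*$ contains every state. So Theorem 2 covers triples on which that model raises a false alarm.

In the other direction, $\mathbf{label}\ l.(\mathbf{goto}\ l;(\mathbf{skip}:l))$ terminates but has no transitions. To match the model on such programs we need the axiom $\{\bot\}P\{q\}$, which is the empty case of [or]. We excluded it above because a jump can enter $P$ even when its start is unreachable.

**Proposition 2.** *Suppose that multiplication is definable in $\mathscr A$, and admit the empty case of [or]. Then every judgement that holds in the transition model, about a non-recursive and possibly nondeterministic program, is derivable.*

*Proof.* Each transition has a finite justification from membership facts about the $g_l$. So the transition relations and the sets $g^*$ are recursively enumerable relative to definable sets, and hence definable.

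Use induction on call depth and then on the statement. If $p$ is empty, use the new axiom. Otherwise choose premises as follows.

For [seq] and [try], let $r$ be the image of $p$ under the $\mathbf N$, respectively $\mathbf E_k$, transitions of the first component. For [do], close $p$ under the $\mathbf N$ transitions of the body, replace $q_{\mathbf B}$ by $\bot$, and finish with [csq]. For [lbl], take $r=g^*$. In each case the premises hold in the model by the clauses above.

For [frm], a state in $p$ has an $\mathbf N$ transition to every state of $g_l$, so the side condition holds. Exit statements, assignments, guards, choices and calls follow directly from their rules and [csq]. ∎

## 4 Completeness for one-variable programs

We now take $\mathscr A=\mathscr B$ and consider non-recursive programs with a single program variable $x$. Assertions may contain any number of logical variables.

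*Example 2.* Consider $\mathbf{do}\,(x=2*x\shortmid\mathbf{break})$ with postcondition $\mathbf N(x\ne z)$. At $x=1$, the weakest precondition says that $z$ is not a power of two. It is not Presburger, so the annotation of Section 3 is unavailable.

We construct a different annotation. It records a run exactly until $x$ has been scaled up a fixed number of times. After that it records only that $x$ is large compared with its initial value, or that $x$ lies in a set that is safe for a whole class of initial values.

A *machine* is a finite graph whose edges each carry a Presburger guard on $x$ and an update $x\mapsto\alpha x+\beta$, with $\alpha,\beta\in\mathbb Z$. An edge is *constant*, *flat* or *steep* according as $|\alpha|$ is $0$, $1$ or at least $2$. A configuration $c=(v,m)$ consists of a node and an integer, and has *height* $|c|=|m|$. A set involving configurations is Presburger if it is so at each node.

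Let $\Delta\ge1$ bound every $|\beta|$. By quantifier elimination there are $K\ge\Delta$ and $M\ge1$ such that, for $|m|>K$, every guard depends only on the sign of $m$ and its residue modulo $M$. We may increase $K$, or replace $M$ by a multiple. A configuration is *high* if its height exceeds $K$, and *low* otherwise. A run or step is high if all its configurations are. Constant edges always lead to low configurations.

The *$M$-type* of a high configuration consists of its node, its sign and its residue modulo $M$. Let $\tau$ be the number of $M$-types, and put

$$
\kappa=(2\tau+1)\Delta,\qquad L=(\tau\Delta)!\,.
$$

Since $M\le\tau$, the number $L$ is a multiple of $M$. Define *$L$-types* in the same way.

A non-constant edge takes a high value $m$ to a value with the sign of $\alpha m$ and with height $|\alpha||m|+\operatorname{sgn}(\alpha m)\beta$. So the type of the source determines whether the edge is enabled, and also the node, sign and residue of the target. This makes the $L$-types into a finite graph, and every high run follows a path in it. The height formula also gives two facts.

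- *Lifting.* The edges of a high run from $c$ can be followed from any configuration of the same $M$-type and height $|c|+\lambda$, where $\lambda\ge0$. The new run is high and has the same $M$-types. Its excess height at each point is $\lambda$ times a positive integer, and is exactly $\lambda$ if all edges are flat.
- *Realising.* A fixed path of $L$-types with $e$ steep edges can be followed as a high run from every sufficiently high configuration of its first type. The final height is an affine function of the initial height, with slope at least $2^e$.

A *descent* is a high run of flat edges whose ends have the same $M$-type, and whose height drops by some $\gamma$ with $0<\gamma\le\tau\Delta$. A run *contains* a descent if one of its contiguous segments is a descent.

**Proposition 3.**

(a) *If a descent starts at $c$, then every configuration of the same $L$-type and of height at least $|c|$ has a high run to $c$.*

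(b) *A high run from $c$ with $e$ steep edges that contains no descent ends at height at least $2^e(|c|-\kappa)$.*

*Proof.* (a) The excess height is a multiple of $L$, and so of $\gamma$. Following the lifted descent preserves the $M$-type and lowers the excess by $\gamma$. Repeat until the excess is zero.

(b) A flat high run without a descent loses at most $\tau\Delta$ in height. To see this, consider the positions at which the height is below all earlier heights, including the first position. Each is at most $\Delta$ below the preceding one. A loss greater than $\tau\Delta$ would give at least $\tau+1$ such positions. Two of the first $\tau+1$ would have the same $M$-type and would bound a descent.

A flat segment followed by a steep edge therefore takes height $y$ to at least $2(y-\tau\Delta)-\Delta=2y-\kappa$. After $e$ such blocks the height is at least $2^e(|c|-\kappa)+\kappa$. The final flat segment loses less than $\kappa$. ∎

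The next statement is essentially the theorem of Finkel and Gupta [9], adapted to integer values and Presburger targets.

**Proposition 4.** *The configurations from which a machine can reach a given Presburger set form a Presburger set.*

*Proof.* Choose $K$ and $M$ to suit the target set as well as the guards. Suppose that $c$ has a run to the target and that $|c|>K+\Delta+\kappa$. We show that the configuration with the same node and sign, and height $|c|+L$, has one too.

Lift the longest high prefix $\sigma$ of the run by $L$. If $\sigma$ is the whole run, the lifted run ends in the target. If $\sigma$ is followed by a constant edge, the lifted run can take that edge and rejoin the original. Otherwise $\sigma$ ends at height at most $K+\Delta$, so it contains a descent by Proposition 3(b). At the start of that descent the excess is a multiple of $L$, and Proposition 3(a) lets us rejoin the original run.

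Within each $L$-type, the heights above $K+\Delta+\kappa$ that reach the target thus form an upward closed set. Such a set is empty or an arithmetic progression, and only finitely many other configurations remain. ∎

We use one published result. By Leroux and Sutre [13], the binary reachability relation of a vector addition system with states of dimension at most two is Presburger. Flat high runs are the runs of such a system of dimension one, with the $M$-types as states and $|c|-K-1$ as counter. So reachability by flat high runs is a Presburger relation.

**Proposition 5 (Separation).** *Fix a node $u$ of a machine. Call a pair $(a,c)$ reachable if there is a run from $(u,a)$ to $c$. Let $F$ be a Presburger set containing no reachable pair. Then some Presburger set of pairs contains every $(a,(u,a))$, is closed under steps in its second component, and is disjoint from $F$.*

*Proof.* **Removing low configurations.** For a Presburger set $X\subseteq\mathbb Z$, let $\mathrm{Safe}(X)$ consist of the configurations that cannot reach any $c$ with $(a,c)\in F$ for some $a\in X$. For each of the finitely many low $c$, let $X_c$ be the set of $a$ with $(a,c)$ reachable. These sets are Presburger by Proposition 4. The set

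$$
I_0=\bigcup_{c\text{ low}}X_c\times\mathrm{Safe}(X_c)
$$

is closed under steps and disjoint from $F$. It contains every reachable pair $(a,c)$ with $c$ low, since $c\in\mathrm{Safe}(X_c)$.

Enlarge $F$ to $F'$ by adding each $(a,c')$ such that $c'$ has a step to a low $c$ with $a\notin X_c$. Then $F'$ is Presburger and still contains no reachable pair. It suffices to find a Presburger set $I_1$ of pairs with high second component that

- contains $(a,(u,a))$ whenever $|a|>K$,
- is closed under high steps, and
- is disjoint from $F'$.

Indeed, a step from $I_1$ to a low configuration then lands in $I_0$, so $I_0\cup I_1$ is as required.

Let $\mathrm{Safe}'(X)$ consist of the high configurations with no high run to any $c$ such that $(a,c)\in F'$ for some $a\in X$. It is Presburger, by Proposition 4 applied to the machine restricted to high steps. The set $X\times\mathrm{Safe}'(X)$ is closed under high steps and disjoint from $F'$. In particular, any single initial value $a$ with $|a|>K$ is dealt with by $\{a\}\times\mathrm{Safe}'(\{a\})$. As we may take finite unions, it remains to deal with the sufficiently high configurations $(u,a)$ of one $L$-type.

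**Ranks.** By quantifier elimination, $F'$ is a Boolean combination of linear inequalities and congruences at each node. After replacing $M$ by a multiple, there is therefore a $\mu\ge1$ with the following property:

$$
\text{for }a\ne0\text{ and high }c\text{ with }|c|>\mu|a|,\text{ whether }(a,c)\in F'\text{ depends only on }a\text{ and the }M\text{-type of }c. \tag{1}
$$

We keep $K$ unchanged, and let $\tau,\kappa,L$ refer to the new $M$. Choose $n$ with $2^n\ge4\mu$.

Fix an $L$-type $t_0$ with node $u$. For a type $t$ accessible from $t_0$ in the type graph, its *rank* $\rho(t)$ is the largest $i\le n$ such that some path from $t_0$ to $t$ has at least $i$ steep edges. A high configuration has the rank of its type, when that is defined. If a path from a ranked type $t$ to $t'$ has $e$ steep edges, then $\rho(t')\ge\min(n,\rho(t)+e)$.

Choose a path witnessing the rank of each accessible type. By realising these finitely many paths we obtain a threshold $K_1\ge\max(K,4(\Delta+\kappa))$ with the following property. Let $X$ be the set of $a$ such that $|a|>K_1$ and $(u,a)$ has type $t_0$. Then, for all $a\in X$ and all ranked $t$,

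$$
(u,a)\text{ reaches a configuration of type }t\text{ and height at least }2^{\rho(t)-1}|a|. \tag{2}
$$

*Claim 1. If $a\in X$, and $c$ has rank $n$ and height greater than $\mu|a|$, then $(a,c)\notin F'$.*

By (2), there is a reachable pair $(a,c')$ in which $c'$ has the type of $c$ and height at least $2\mu|a|$. It is not in $F'$, so the claim follows from (1).

*Claim 2. Let $\sigma$ be a high run that starts at rank $i$, has at least $n-i$ steep edges, and contains a descent. Then $\sigma$ ends in $\mathrm{Safe}'(X)$.*

Every high extension of $\sigma$ satisfies the same hypotheses. So it is enough to show that $(a,c)\notin F'$ for the last configuration $c$ of $\sigma$ and every $a\in X$. The rank of $c$ is $n$, and by Claim 1 we may assume that $|c|\le\mu|a|$.

Take a descent in $\sigma$ that starts as late as possible. Let it start at $d$, and let $e$ be the number of steep edges of $\sigma$ after $d$. Then $\rho(d)\ge\max(0,n-e)$. One flat step after $d$, the height is at least $|d|-\Delta$, and the rest of $\sigma$ contains no descent. Proposition 3(b) gives $\mu|a|\ge2^e(|d|-\Delta-\kappa)$. Hence

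$$
|d|\ \le\ 2^{-e}\mu|a|+\Delta+\kappa\ \le\ 2^{n-e-2}|a|+\tfrac14|a|\ \le\ 2^{\rho(d)-1}|a| .
$$

By (2) and Proposition 3(a), the configuration $(u,a)$ reaches $d$. It therefore reaches $c$, and so $(a,c)\notin F'$. This proves Claim 2.

**The invariant.** For $a\in X$, put $\eta(a)=\mu|a|+2\kappa$. Define two sets of pairs $(a,c)$ with $a\in X$:

- $(a,c)\in U$ if a high run with fewer than $n$ steep edges leads from $(u,a)$ to $c$;
- $(a,c)\in V$ if a flat high run, possibly empty, leads to $c$ from a configuration of rank $n$ and height at least $\eta(a)$.

Both are Presburger, since they are built from flat high reachability and boundedly many single steps. We check that

$$
U\ \cup\ V\ \cup\ \bigl(X\times\mathrm{Safe}'(X)\bigr)
$$

has the three required properties for initial values in $X$. The initial pairs lie in $U$.

For disjointness from $F'$, note that pairs in $U$ are reachable. For a pair in $V$, consider its flat run. If that contains a descent, Claim 2 applies. Otherwise it ends at rank $n$ and at height at least $\eta(a)-\kappa>\mu|a|$, so Claim 1 applies.

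For closure, a high step from $U$ either stays in $U$ or completes a high run from $(u,a)$ with $n$ steep edges. If that run contains a descent, it ends in $\mathrm{Safe}'(X)$ by Claim 2. Otherwise it ends at rank $n$ and at height at least

$$
2^n(|a|-\kappa)\ \ge\ 3\mu|a|\ \ge\ \eta(a),
$$

so the new pair is in $V$.

A flat high step from $V$ stays in $V$. A steep one completes a run with one steep edge that starts at rank $n$ and height at least $\eta(a)$. If this run contains a descent, Claim 2 applies again. Otherwise it ends at rank $n$ and at height at least $2(\eta(a)-\kappa)\ge\eta(a)$, so the new pair is in $V$. ∎

Now take a true judgement in $\mathscr B$ about a non-recursive program with the one program variable $x$. Let $\bar z$ list the logical variables of the judgement. In the flow graph, repeatedly replace calls by copies of the graphs of their bodies, and split conditional assignments into guarded affine ones. This gives a machine with the same reachability between the original nodes.

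For each entry $u$, with assertion $p_u$, put

$$
F_u=\bigl\{(a,(\mathrm{out}_\iota(P),m))\ :\ \iota\text{ a colour},\ \exists\bar z.\ p_u(a,\bar z)\land\lnot q_\iota(m,\bar z)\bigr\}.
$$

Since the judgement is true, $F_u$ contains no pair reachable from $u$. Let $I_u$ be the set given by Proposition 5, and on the original nodes define

$$
I(v)=\bigvee_u\exists a.\ p_u(a,\bar z)\land(a,(v,x))\in I_u .
$$

These Presburger sets are respected by every edge. They contain the entry assertions and imply the exit assertions, so they yield an annotation in $\mathscr B$.

Apply Proposition 1. Its hypotheses are true call judgements in $\mathscr B$, which we discharge by [sub] and induction on call depth. Finally, finite derivations in $\mathscr B$ can be checked, because Presburger arithmetic is decidable. Searching in parallel for a derivation and for a violating run therefore always terminates. We conclude:

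**Theorem 3 (Completeness with Presburger assertions).** *Every true judgement in $\mathscr B$ about a non-recursive program with one program variable has a finite NRB derivation in $\mathscr B$. The program may be nondeterministic, and the judgement may contain any number of logical variables. Truth of such judgements is decidable, and a derivation of a true one can be computed.*

## 5 Necessity of multiplication

For $m\ge0$, let $s_m$ be the state in which $x=m$ and all other variables are zero. Suppose that a statement $W$ without free labels behaves as follows:

- from $s_{n^2}$, its only outcome is a normal exit in $s_{(n+1)^2}$;
- from $s_m$ with $m$ not a square, its only outcome is a **break** in $s_0$.

The loop $\mathbf{do}\ W$ never exits when its program variables start at zero. So the judgement

$$
\emptyset\triangleright\{\bar x=\bar0\}\ \mathbf{do}\ W\ \{\bot\} \tag{3}
$$

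is true.

**Proposition 6.** *If (3) is derivable in NRB or NRB⁺, even with infinitary rules, then multiplication is definable in $\mathscr A$.*

*Proof.* Call a judgement $\{p\}\,\mathbf{do}\ W\,\{q\}$ *critical* if $s_0\in p$ and $s_0\notin q_{\mathbf N}$. Judgement (3) is critical. If the conclusion of [csq], [or], [and], [ctx] or [rec] is critical, so is one of its premises. By well-foundedness, some critical judgement is the conclusion of [do].

Its premise $\{p\}\,W\,\{q[\mathbf N:=p,\ \mathbf B:=q_{\mathbf N}]\}$ is true by Theorem 1. Induction from $s_0$ gives $s_{n^2}\in p$ for every $n$. If $s_m\in p$ for a non-square $m\ge0$, then $s_0\in q_{\mathbf N}$, which is excluded. Setting the variables other than $x$ to zero in $p\land x\ge0$ therefore defines the set of squares.

The rest is classical. For $n\ge0$, we have $m=n^2$ exactly when $m$ and $m+2n+1$ are consecutive squares. This defines squaring, and $2ab=(a+b)^2-a^2-b^2$ then defines multiplication. ∎

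It remains to construct $W$. Write **if** $b$ **then** $P$ **else** $Q$ for $(b\to P)\shortmid(\lnot b\to Q)$, and **while** $b$ $P$ for **do** (**if** $b$ **then** $P$ **else break**). Both constructions below are deterministic.

**Case two variables.** Take for $W$:

```
while x > 0 { x = x - 2*y - 1; y = y + 1 };
if x ≠ 0 then { x = 0; y = 0; break } else skip;
y = y + 1;
while y > 0 { y = y - 1; x = x + 2*y + 1 }
```

Started in $s_m$, the first loop maintains $x=m-y^2$ and stops at the least $y$ with $y^2\ge m$. If $m$ is not a square, $W$ breaks in $s_0$. If $m=n^2$, the second loop adds up the first $n+1$ odd numbers and ends in $s_{(n+1)^2}$.

**Case one variable with recursion.** The following subroutines, each followed by **return**, send $x\ge0$ to $\lfloor x/c\rfloor$, send $x\ge0$ to $2^x$, and send $2^j$ to $j$, respectively.

```
div_c:  if x ≥ c then { x = x - c; call div_c; x = x + 1 } else x = 0
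exp:    if x > 0 then { x = x - 1; call exp; x = 2*x } else x = 1
log:    if x > 1 then { call div_2; call log; x = x + 1 } else x = 0
```

Let $f(n^2)=(n+1)^2$, and let $f(m)=0$ for non-squares. As $f$ is computable, a deterministic counter machine takes $(m,0,\dots,0)$ to $(f(m),0,\dots,0)$ [14]. Following Minsky, encode its counters as $x=2^{m_1}3^{m_2}5^{m_3}\cdots$. An increment is multiplication by a prime $c$, a zero test is a divisibility guard, and a decrement is a call of `div_c`. Labels and jumps supply the finite control. If $S$ is the resulting statement, take for $W$:

```
call exp; S; call log; if x = 0 then break else skip
```

Combining these two cases with Proposition 6 and Theorems 2 and 3 gives Table 1.

**Theorem 4 (Classification).** *Let $\mathscr A$ be the first-order language of any expansion of $(\mathbb Z,+,<)$, and let $d\ge1$. Consider the true judgements in $\mathscr B$ about programs with at most $d$ program variables, and derivations with assertions in $\mathscr A$.*

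1. *All those about non-recursive programs are derivable in NRB if and only if $d=1$ or multiplication is definable in $\mathscr A$.*
2. *All of them are derivable in NRB⁺ if and only if multiplication is definable in $\mathscr A$.*

*Both equivalences also hold when only deterministic programs are considered.*

The two-variable instance of (3) has no labels or calls, so it also holds in the transition model. The hypothesis on multiplication in Theorem 2 and Proposition 2 is therefore already necessary for the deterministic completeness theorem of [4].

## 6 Summary

When multiplication is definable, NRB is sound and relatively complete for the actual executions of nondeterministic, non-recursive programs, and one further rule extends this to recursion. Among first-order expansions of Presburger arithmetic, that hypothesis is necessary as soon as programs have two variables or recursion. For non-recursive programs with one variable, Presburger assertions prove every true Presburger specification, including those that relate final values to initial ones.
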